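# The Cost of Serving All $f$-Divergences with One Mapping in Two Random Number Generation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In source resolvability and in intrinsic randomness, the known first- and second-order optimum rates with respect to an $f$-divergence depend on $f$ and on the tolerated divergence through a single number. We ask whether one mapping can be at least as good as every mapping of a given size $M$ under all $f$-divergences simultaneously, and what its size must be.

For resolvability we give a one-shot answer, valid for every discrete source and every $M$ up to the size of its support. The least size is between $W_M/2$ and $21W_M$, where $W_M$ is the sum of the $M$ largest probabilities divided by the $M$-th largest.

We then consider non-uniform memoryless sources on finite alphabets, with sizes in the constant-error regime. The cost of serving all $f$-divergences is $\frac12\log n+O(1)$ nats, and we find the constant for non-lattice sources. The variational and Hellinger distances alone already cost $\frac12\log n-\log\log n+O(1)$ nats. For intrinsic randomness, in contrast, a vanishing cost suffices.

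For the same sources we also determine the third-order term of both problems, for each fixed $f$ of at most linear growth and each nontrivial positive tolerance.

## I. Introduction

This paper concerns two fixed-length random number generation problems. In *source resolvability*, a uniform random number of the smallest possible size is mapped to an approximation of a given source. In *intrinsic randomness*, a given source is mapped to an approximately uniform random number of the largest possible size.

The first-order optimum rates were found by Han and Verdú [1], Steinberg and Verdú [2], and Vembu and Verdú [3]. Second-order rates were found by Hayashi [4] and by Nomura and Han [5]. Nomura [6] extended these results to a class of $f$-divergences.

Nomura and Yagi [7] enlarged that class and expressed the rates through the smooth max and min entropies. In their formulas, the function $f$ and the tolerance $D$ enter only through $a=f_0^{-1}(D)$, where $f_0$ is a normalized version of $f$. The same is true of the mappings they construct. At this precision, a mapping designed for one measure serves the others equally well, and the two problems are dual to each other.

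It is natural to ask whether the measure can really be chosen after the mapping. We say that a mapping *dominates size $M$* if, for every convex $f$, its $f$-divergence is no larger than that of the best mapping of size $M$ designed for that $f$. How far from $M$ must the size of a dominating mapping be? Our results are as follows.

1. For resolvability of any discrete source with at least $M$ points of positive probability, we determine the least dominating size within absolute constant factors (Theorems 3.1 and 3.2).

2. Consider a non-uniform memoryless source on a finite alphabet, with entropy $H$ and varentropy $V$, and let $\log M=nH+z\sqrt{nV}+O(\log n)$ with $z$ fixed. In resolvability, the size must grow by a factor of order $\sqrt n$ (Theorem 3.3). If only the variational and Hellinger distances are to be matched, the factor is of order $\sqrt n/\log n$ (Theorem 3.4). In intrinsic randomness, it suffices to shrink the size by a factor $1-e^{-\sqrt n}$ (Theorem 4.1).

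3. For the same sources, a fixed $f$ of at most linear growth, and $0<D<f_0(0)$, we obtain third-order expansions (Theorems 5.1 and 5.2). In resolvability, the coefficient of $\log n$ is $-\frac12$ for the variational distance and $0$ for the Hellinger distance, and every intermediate value occurs. In intrinsic randomness, the third-order term is bounded for both distances, but it can be of order $n^\theta$ for any $\theta\in(0,\frac12)$.

Several other works are related.

- For one fixed measure, optimal mappings for resolvability are computed by Böcherer and Geiger [8] and Saad *et al.* [9]. The theory of apportionment shows that different measures select different roundings [10], [11].
- When deterministic mappings are relaxed to majorization, a single optimizer serves all $f$-divergences, as Meroi *et al.* [12] have shown. Gour [13] found a similar property of smoothing. The cost studied here comes from integrality, so it is absent from these relaxations.
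- Simultaneous optimization of many objectives, up to a factor in the objective, has been studied in load balancing [14].
- Liu, Cuff and Verdú [15] treated the $E_\gamma$-divergence, and Yu and Tan [16] treated Rényi divergences. Berta, Cheng and Tomamichel [17] extended the second-order theory for $f$-divergences to extraction with side information.
- Lungu, Wagner and Kontoyiannis [18] found a third-order dichotomy in channel simulation. It is caused by the channel, whereas ours is caused by the measure.

To our knowledge, neither the least dominating size nor the dependence of the third-order term on $f$ has been determined before.

Section II collects definitions and estimates. Sections III and IV treat dominating mappings in the two problems. Section V gives the expansions for a fixed $f$, and Section VI evaluates them for particular measures. Sections VII and VIII contain a discussion and concluding remarks.

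## II. Preliminaries

Logarithms are natural, and $U_M$ is uniform on $\{1,\dots,M\}$.

### A. $f$-divergences

Let $f$ be convex on $(0,\infty)$ with $f(1)=0$. We put
$$D_f(P\|Q)=\sum_x Q(x)f\!\left(\frac{P(x)}{Q(x)}\right),$$
where $f(0)=\lim_{t\downarrow0}f(t)$, and a term with $Q(x)=0$ means $P(x)\lim_{u\to\infty}f(u)/u$. Random variables may stand for their distributions. The *overlap* of $P$ and $Q$ is
$$\Theta_{P,Q}(b)=\sum_x\min\{P(x),bQ(x)\},\qquad b>0.$$
The next lemma is a classical fact from the comparison of experiments [19].

**Lemma 2.1.** We have $D_f(P'\|Q')\le D_f(P\|Q)$ for every $f$ if and only if $\Theta_{P',Q'}(b)\ge\Theta_{P,Q}(b)$ for every $b>0$.

*Proof.* The function $\psi_b(t)=\min\{1,b\}-\min\{t,b\}$ gives $D_{\psi_b}=\min\{1,b\}-\Theta(b)$. This proves necessity.

For sufficiency, subtract from $f$ a supporting line at $1$, which does not change $D_f$. Then $f$ is an increasing limit of nonnegative piecewise linear convex functions vanishing at $1$. Each of these is a nonnegative combination of finitely many $\psi_b$ plus a multiple of $t-1$. Monotone convergence completes the proof. ∎

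### B. Smooth Rényi entropy

Let $X$ have distribution $P$ on $\mathcal X$, with $P(x)>0$ for all $x$. The set $\mathcal X$ may be countably infinite in Section III-A and is finite elsewhere. We list its points as $x_1,x_2,\dots$, with probabilities $p_1\ge p_2\ge\cdots$, and put
$$A_K=\sum_{i\le K}p_i,\qquad \Psi(v)=\sum_x\min\{P(x),v\}.$$
For $0<a<1$, the expressions for the smooth max and min entropies used in [7, Theorems 2.1 and 2.2] read
$$H_0(1-a|X)=\log\min\{K:A_K\ge a\},$$
$$H_\infty(1-a|X)=-\log\min\{v\ge|\mathcal X|^{-1}:\Psi(v)\ge a\}.$$

### C. Memoryless sources

A *memoryless source* will always mean an i.i.d. source $X^n$ on a finite alphabet whose letter probabilities are positive and not all equal. For such a source, $P$, $p_i$, $A_K$ and $\Psi$ refer to $X^n$.

Let $H$, $V>0$ and $\kappa_3$ be the mean, variance and third central moment of the self-information of one letter. The source is *lattice* if this self-information takes its values in an arithmetic progression. We treat both cases together through two conventions.

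- The symbol $\varepsilon_n$ denotes a term that is $o(1)$ for a non-lattice source and $O(1)$ for a lattice source.
- The symbol $\zeta$ denotes a positive constant that is arbitrarily small for a non-lattice source and sufficiently large for a lattice source.

Let $\Phi$ be the standard normal distribution function. For $a\in(0,1)$, put
$$z=\Phi^{-1}(a),\qquad \omega_n=\frac{\sqrt{nV}}{\Phi'(z)},\qquad \tau_n=\tau_n(a)=nH+z\sqrt{nV}+\frac{\kappa_3(z^2-1)}{6V}.$$
Let $S_n=-\log P(X^n)$. Esseen's expansion and the Berry–Esseen theorem [20, Sections XVI.4 and XVI.5] state that, uniformly in $u$,
$$\Pr\{S_n\le nH+u\sqrt{nV}\}=\Phi(u)+\frac{\kappa_3(1-u^2)\Phi'(u)}{6V^{3/2}\sqrt n}+\frac{\varepsilon_n}{\sqrt n}.\tag{1}$$

For a function $w$ on $(0,\infty)$, define
$$I(w)=\int_0^\infty\bigl(w(t)-\mathbf 1\{t\ge1\}\bigr)\frac{dt}{t}.$$
In particular, $I((1-1/t)^+)=-1$ and $I(\lfloor t\rfloor/t)=\gamma_E-1$, where $\gamma_E=0.577\ldots$ is Euler's constant.

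**Lemma 2.2.** Consider a memoryless source, and let $y=y_n=O(\log n)$.

(i) If $w$ is almost everywhere continuous and $|w(t)-\mathbf 1\{t\ge1\}|\le C\min\{t,1/t\}$ for some constant $C$, then
$$\mathbb E\,w\bigl(e^{\tau_n+y}P(X^n)\bigr)=a+\frac{y+I(w)+\varepsilon_n}{\omega_n}.$$

(ii) $\log\#\{x:P(x)\ge e^{-\tau_n-y}\}=\tau_n+y-\log\omega_n+\varepsilon_n$.

(iii) If $\log K=\tau_n+y-\log\omega_n$, then $-\log p_K=\tau_n+y+\varepsilon_n$ and $A_K=a+(y+\varepsilon_n)/\omega_n$.

(iv) $Kp_K=O(n^{-1/2})$, uniformly over all $K$.

For a lattice source, $\limsup|\varepsilon_n|$ has a bound that does not depend on the sequence $y$.

*Proof.* Put $T=e^{\tau_n+y}P(X^n)$. By (1) and Taylor's formula,
$$\Pr\{T\ge1\}=a+(y+\varepsilon_n)/\omega_n.\tag{2}$$
Consider the measure $\omega_n\Pr\{\log T\in\cdot\}$. By (1), its mass on unit intervals is uniformly bounded. By (2), its mass on each fixed interval $[u,u')$ is $u'-u+\varepsilon_n$.

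Integrating $w(e^u)-\mathbf 1\{u\ge0\}$, which is $O(e^{-|u|})$, against this measure gives (i).

The number in (ii) is $e^{\tau_n+y}\,\mathbb E[T^{-1};T\ge1]$. The quantity $\omega_n\mathbb E[T^{-1};T\ge1]$ tends to $1$ in the non-lattice case. In the lattice case it is bounded, and a sufficiently long fixed interval shows that it is bounded away from zero.

For (iii), part (ii) gives $e^{-\tau_n-y-\zeta}\le p_K<e^{-\tau_n-y+\zeta}$ for large $n$. The estimate of $A_K$ then follows from (2).

Finally, $Kp_K\le\mathbb E[p_K/P(X^n);P(X^n)\ge p_K]\le\sum_{j\ge0}e^{-j}\,O(n^{-1/2})$. ∎

Part (iii) contains the known expansion [21], [22]
$$H_0(1-a|X^n)=\tau_n-\log\omega_n+\varepsilon_n.\tag{3}$$

## III. Source Resolvability Problem

A mapping of size $M$ is a function $\phi:\{1,\dots,M\}\to\mathcal X$. The possible distributions of $\phi(U_M)$ are exactly the *$M$-types*, that is, the distributions whose values are multiples of $1/M$. In this section we write $\Theta_Q$ for $\Theta_{P,Q}$.

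**Definition 3.1.** A mapping $\phi'$ of size $M'$ *dominates size $M$* if
$$D_f(X\|\phi'(U_{M'}))\le D_f(X\|\phi(U_M))$$
for every mapping $\phi$ of size $M$ and every convex $f$ with $f(1)=0$. The least such $M'$ is denoted by $M^{\rm all}(M|X)$.

### A. General formula

For $M\le|\mathcal X|$, put $W_M=A_M/p_M$. Note that $W_M\ge M$.

**Theorem 3.1.** For every source and every $M\le|\mathcal X|$, some mapping of size $M\lceil20W_M/M\rceil\le21W_M$ dominates size $M$.

Fine rounding does not by itself prove this, because no slack is allowed in any divergence. The direction in which each probability is rounded has to be chosen.

*Proof.* For $i\le M$, put $r_i=Mp_i/A_M$. Then $\sum_i r_i=M$ and $r_M=M/W_M\le1$. Let
$$\eta=1/\lceil20/r_M\rceil\le r_M/20.$$
Call $i$ *heavy* if $r_i\ge3/2$, and let $B$ be the sum of $r_i$ over the heavy indices. Let $\mathcal S$ consist of the last $\min\{M,\lfloor2B\rfloor\}$ indices in $\{1,\dots,M\}$.

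*Construction.* We claim that there are $s_0>0$ and multiples $q_1,\dots,q_M$ of $\eta$, with sum $M$, such that:

- (R1) $|q_i-s_0r_i|\le\eta$ for all $i$;
- (R2) $q_i\le s_0r_i$ for $i\in\mathcal S$;
- (R3) $q_i$ lies between $1$ and $s_0r_i$, endpoints included, for $i\notin\mathcal S$.

For $s>0$, round $sr_i$ to a multiple $q_i(s)$ of $\eta$, downwards if $i\in\mathcal S$ and towards $1$ otherwise. Each $q_i(s)$ is a nondecreasing step function with jumps of size $\eta$. Both of its one-sided limits at any $s$ satisfy (R1)–(R3) with $s$ in place of $s_0$.

The sum $\sum_iq_i(s)$ is less than $M$ for small $s$ and tends to infinity. Hence some $s_0$ satisfies $\sum_iq_i(s_0-)\le M\le\sum_iq_i(s_0+)$. Changing left limits to right limits one at a time, we reach the sum $M$. This proves the claim.

Summing (R1) gives $|s_0-1|\le\eta$. Therefore
$$0.9\,r_i\le q_i\le1.1\,r_i.\tag{4}$$
The distribution $Q'(x_i)=q_i/M$ is an $(M/\eta)$-type, and $M/\eta$ is the size stated in the theorem.

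*Reduction.* Let $Q$ be an $M$-type with $M-k$ support points. Moving the $i$-th most probable support point to $x_i$, for all $i$, does not decrease any overlap. We may therefore assume that $Q(x_i)=j_i/M$, where the $j_i$ are integers and $j_i=0$ exactly for the last $k$ indices. Then $\sum_i(j_i-1)^+=k$.

With $s=A_M/b$, we have $\Theta_Q(b)=(b/M)\sum_i\min\{sr_i,j_i\}$, and similarly for $Q'$. By Lemma 2.1, it suffices to show for every $s>0$ that
$$\sum_i\min\{sr_i,q_i\}\ge\sum_i\min\{sr_i,j_i\}.\tag{5}$$
If $s\le0.9$ or $s\ge1.1$, then by (4) the left side equals $M\min\{s,1\}$, which is the largest possible value. Two cases remain.

*Case 1: $0.9\le s\le s_0$.* Put $d_i=\min\{sr_i,q_i\}-\min\{sr_i,j_i\}$. By (R1), $d_i\ge-\eta$. We show that
$$d_i\ge\frac{r_M}{2}(1-j_i)+\frac{r_M}{10}\,r_i\,\mathbf 1\{i\text{ heavy}\}-\eta\,\mathbf 1\{i\in\mathcal S\}.\tag{6}$$

- If $j_i=0$, then $d_i\ge0.9r_i$ by (4), which implies (6).
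- If $i$ is not heavy and $j_i=1$, then (R3) gives $d_i\ge0$ unless $i\in\mathcal S$.
- If $i$ is not heavy and $j_i\ge2$, then $d_i\ge-\eta\ge-r_M/2$.
- If $i$ is heavy and $j_i\ge1$, then $d_i\ge0.9r_i-j_i\ge\frac7{30}r_i-(j_i-1)$. This implies (6) when $j_i=1$. When $j_i\ge2$, take the convex combination of this bound, with weight $3r_M/7$, and the bound $-\eta$. It gives
$$d_i\ge\frac{r_M}{10}r_i-\Bigl(\frac37+\frac1{20}\Bigr)r_M(j_i-1),$$
and $\frac37+\frac1{20}<\frac12$.

Summing (6) yields $\sum_id_i\ge r_MB/10-2B\eta\ge0$, which is (5).

*Case 2: $s_0\le s\le1.1$.* Put $e_i=(j_i-sr_i)^+-(q_i-sr_i)^+$. Since $\sum_i j_i=\sum_i q_i$, inequality (5) is equivalent to $\sum_ie_i\ge0$.

By (R1)–(R3), the term $(q_i-sr_i)^+$ is at most $\eta$, and it is positive only if $i\notin\mathcal S$ and $q_i\le1$. Thus $e_i\ge0$ unless $j_i=0$ and $i\notin\mathcal S$. There are $(k-|\mathcal S|)^+$ such indices, and each has $e_i\ge-\eta$.

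We may therefore assume $k>|\mathcal S|$. Then $|\mathcal S|=\lfloor2B\rfloor\ge1.1B$, because $B=0$ or $B\ge3/2$. Consider the indices with $j_i\ge2$.

- If $i$ is not heavy, then $e_i\ge j_i-1.65-\eta\ge0.3(j_i-1)$.
- If $i$ is heavy, then $q_i>1$, so $e_i=(j_i-sr_i)^+\ge0.3(j_i-1-1.1r_i)$.

Consequently,
$$\sum_ie_i\ge0.3(k-1.1B)-\eta(k-|\mathcal S|)\ge(0.3-\eta)(k-|\mathcal S|)\ge0.\qquad∎$$

For the converse, let $\alpha_M$ be the largest $\alpha$ such that $\alpha Q\le P$ for some $M$-type $Q$. Equivalently, it is the largest $\alpha$ with $\sum_x\lfloor MP(x)/\alpha\rfloor\ge M$.

**Theorem 3.2.** For every source and every $M\le|\mathcal X|$, a mapping that dominates size $M$ has size $M'\ge\alpha_M/p_M\ge W_M/2$.

*Proof.* Let $Q'$ be the corresponding $M'$-type. The uniform distribution on $x_1,\dots,x_M$ has overlap $A_M$ for large $b$. Hence the support of $Q'$ has $P$-probability at least $A_M$. It therefore has at least $M$ points, and one of them, say $x$, satisfies $P(x)\le p_M$.

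Next, $\Theta_Q(\alpha)\le\alpha$ always holds, with equality exactly when $\alpha Q\le P$. Domination at $b=\alpha_M$ thus forces $\alpha_MQ'\le P$. At the point $x$, this gives $\alpha_M/M'\le p_M$.

Finally, $\sum_{i\le M}\lfloor2Mp_i/A_M\rfloor\ge2M-M=M$, so $\alpha_M\ge A_M/2$. ∎

The two theorems give the general formula
$$\frac12\,\frac{A_M}{p_M}\le M^{\rm all}(M|X)\le21\,\frac{A_M}{p_M}.\tag{7}$$

### B. Memoryless sources

We now fix $a\in(0,1)$ and consider sizes $M=M_n$ with
$$\log M_n=nH+\sqrt{nV}\,\Phi^{-1}(a)+O(\log n).\tag{8}$$

**Lemma 3.1.** Assume (8) for a memoryless source. Let $b_n\to b>a$ and $K=\lfloor(1-a/b)M\rfloor$. Then, uniformly over $M$-types $Q$,
$$\Theta_Q(b_n)\le A_K+o(1/\omega_n).$$

*Proof.* Put $v=b_n/M$ and $\mu=p_K/v$. By Lemma 2.2(iv), $\mu\to0$. For $p>0$ and every integer $j\ge0$, we have
$$\min\{p,vj\}-p_Kj\le(p-p_K)^+-\mu(p-v)^+.$$
This is immediate for $p\le v$. For $p>v$, the right side is $(1-\mu)p$, and $p_Kj\ge\mu\min\{p,vj\}$.

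Sum this inequality with $p=P(x)$ and $j=MQ(x)$. By Lemma 2.2(i), $\sum_x(P(x)-v)^+\to a$. Hence
$$\Theta_Q(b_n)\le A_K+Mp_K\Bigl(1-\frac KM-\frac ab+o(1)\Bigr)=A_K+o(1/\omega_n).\qquad∎$$

**Theorem 3.3.** For a memoryless source and sizes satisfying (8),
$$\log\frac{M^{\rm all}(M_n|X^n)}{M_n}=\frac12\log n+\log\frac{a\sqrt V}{\Phi'(z)}+\varepsilon_n.$$

*Proof.* By Lemma 2.2(iii), $A_M\to a$ and $\log(Mp_M)=-\log\omega_n+\varepsilon_n$. The lattice case follows from (7). In the non-lattice case, we must show that $p_MM^{\rm all}\to a$.

(Direct Part:) We use Jefferson's apportionment rule [10] with divisor $p_M$. Put
$$k_x=\lfloor P(x)/p_M\rfloor,\qquad M'=\sum_xk_x,\qquad Q'(x)=k_x/M',\qquad a'=M'p_M.$$
Lemma 2.2, with $w(t)=\lfloor t\rfloor/t$, gives
$$a'=A_M-\frac{1-\gamma_E+o(1)}{\omega_n}.$$
We have $a'Q'\le P$ everywhere. We also have $P\le2a'Q'$ on the support of $Q'$, which contains $x_1,\dots,x_M$. Thus $\Theta_{Q'}(b)\ge\min\{b,a'\}$ for all $b$, and $\Theta_{Q'}(b)\ge A_M$ for $b\ge2a'$.

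Every $M$-type $Q$ satisfies $\Theta_Q(b)\le\min\{b,A_M\}$. By Lemma 3.1, it also satisfies
$$\Theta_Q(2a')\le A_{\lfloor M/2\rfloor}+o(1/\omega_n)=A_M-\frac{\log2+o(1)}{\omega_n}.$$
Since $\log2>1-\gamma_E$, this is less than $a'$ for large $n$. As $\Theta_Q$ is nondecreasing, we conclude that $\Theta_Q\le\Theta_{Q'}$ everywhere. So $Q'$ dominates size $M$, and $M'p_M=a'\to a$.

(Converse Part:) For fixed $\alpha\in(0,a)$, Lemma 2.2(i) gives $\sum_x\lfloor MP(x)/\alpha\rfloor=(a/\alpha+o(1))M$. Hence $\liminf\alpha_M\ge a$, and Theorem 3.2 applies. ∎

Almost all of this cost is already caused by two standard measures. Let $M^{\rm vh}(M|X)$ be defined as in Definition 3.1, but with only $f(t)=(1-t)^+$ and $f(t)=1-\sqrt t$.

**Theorem 3.4.** For a memoryless source, lattice or not, and sizes satisfying (8),
$$\log\frac{M^{\rm vh}(M_n|X^n)}{M_n}=\frac12\log n-\log\log n+\log\frac{2a(1-a)\sqrt V}{\Phi'(z)}+o(1).$$

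*Proof.* The two divergences are $1-\Theta_Q(1)$ and $1-F$, where $F=\sum_x\sqrt{P(x)Q(x)}$. Let $\Theta_*$ and $F_*$ be the largest values of $\Theta_Q(1)$ and $F$ over $M$-types. Put $a_n=a+(\log M-\tau_n)/\omega_n$, and fix a small $\nu>0$. We first prove two bounds.

For $K<M'$, rounding upwards gives an $M'$-type $Q$ on $x_1,\dots,x_K$ with
$$Q(x_i)\ge\Bigl(1-\frac K{M'}\Bigr)\frac{p_i}{A_K},\qquad\text{and hence}\qquad F^2\ge\Bigl(1-\frac K{M'}\Bigr)A_K.\tag{9}$$

In the other direction, let $\log(M'/M)=O(\log n)$. Let $Q$ be an $M'$-type with $K'$ support points and $F^2\ge a/2$. Put $\mathcal L=\{x:P(x)<\nu^2a/(8M')\}$.

We have $2F\sqrt{PQ}\le F^2Q+P$ everywhere. On $\mathcal L$ we have $2F\sqrt{PQ}\le\nu F^2Q$, because each positive value of $Q$ is at least $1/M'$. Summation gives
$$F^2\bigl(1+(1-\nu)Q(\mathcal L)\bigr)\le P(\mathcal L^c).$$
By Lemma 2.2(ii), $|\mathcal L^c|=O(M'/\omega_n)$, so $Q(\mathcal L)\ge K'/M'-O(1/\omega_n)$. Using (2), we obtain
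$$F^2\Bigl(1+(1-\nu)\frac{K'}{M'}\Bigr)\le a_n+\frac{\log(M'/M)+O(1)}{\omega_n}.\tag{10}$$

Taking $M'=M$ in both bounds, and $K=\lceil M/\omega_n\rceil$ in (9), we find
$$F_*^2=a_n+O(1/\omega_n).\tag{11}$$

(Direct Part:) Apply (9) with
$$K=\lceil(1-a+\nu)M\rceil,\qquad M'=\lceil(1+\nu)aK\omega_n/\log\omega_n\rceil.$$
For large $n$, we have $Q\ge P$ on the first $K$ points. Therefore, by Lemmas 2.2(iii) and 3.1,
$$\Theta_Q(1)=A_K\ge A_{\lfloor(1-a)M\rfloor}+\nu Mp_K>\Theta_*.$$
Also $A_K=a_n+(\log\omega_n+O(1))/\omega_n$. Thus
$$F^2\ge a_n+\Bigl(\frac{\nu}{1+\nu}-o(1)\Bigr)\frac{\log\omega_n}{\omega_n}>F_*^2.$$

(Converse Part:) Put $K_1=\lfloor(1-a-\nu)M\rfloor$. Applying (9) with $K=K_1$ and $M'=M$ shows that $\Theta_*\ge A_{K_1}$ for large $n$. An $M'$-type matching both optima thus has $M'\ge K'\ge K_1$. We may assume $M'\le\omega_nM$. Then (10) and (11) give
$$(1-\nu)(a-o(1))\frac{K_1}{M'}\le\frac{\log\omega_n+O(1)}{\omega_n}.$$

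Letting $\nu\downarrow0$ in both parts yields $M^{\rm vh}/M\sim a(1-a)\omega_n/\log\omega_n$. This is the assertion. ∎

## IV. Intrinsic Randomness Problem

In this problem, a mapping of size $M$ is a function $\varphi:\mathcal X\to\{1,\dots,M\}$. We call its fibers *bins*.

**Definition 4.1.** A mapping $\varphi'$ of size $M'$ *dominates size $M$* if
$$D_f(\varphi'(X)\|U_{M'})\le D_f(\varphi(X)\|U_M)$$
for every mapping $\varphi$ of size $M$ and every convex $f$ with $f(1)=0$.

Here a large $M'$ is desirable. We use Graham's scheduling rule [23]. The *greedy mapping* assigns $x_1,x_2,\dots$ in turn to a bin of currently smallest probability. We denote its final bin probabilities by $u_i$ and their minimum by $\ell$.

**Lemma 4.1.** Let $M<|\mathcal X|$ and $\delta>0$. Suppose that $m:=\Pr\{P(X)\le\delta\}\ge Mp_{M+1}$. Then the greedy mapping of size $M$ satisfies $m\le M(\ell+\delta)$ and
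$$\sum_i\min\{u_i,v\}\ge\begin{cases}\Psi(v)-M\delta,&v\ge\ell,\\ \Psi(v),&v\ge\ell+\delta.\end{cases}\tag{12}$$

*Proof.* Call $x$ *small* if $P(x)\le\delta$. A bin receives a point only while its probability is at most $\ell$. Small points are placed last, so a bin containing one ends with probability at most $\ell+\delta$. This gives $m\le M(\ell+\delta)$.

Now take a bin with at least two points whose last point $x$ is not small. Let $\ell_x$ be its probability just before $x$ was placed. The first $M$ points go to different bins, so $P(x)\le p_{M+1}\le m/M$.

When $x$ was placed, every bin had probability at least $\ell_x$, and all the small points were still to come. Hence $m\le M(\ell+\delta-\ell_x)$, and so $\ell_x+P(x)\le\ell+\delta$.

Every bin is therefore either a single point or has probability in $[\ell,\ell+\delta]$. Comparing $\min\{u_i,v\}$ with the sum of $\min\{P(x),v\}$ over each bin gives (12). ∎

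**Theorem 4.1.** For a memoryless source and sizes satisfying (8), the greedy mapping of size $M'=\lfloor(1-e^{-\sqrt n})M_n\rfloor$ dominates size $M_n$ for all large $n$.

*Proof.* Put $\delta=e^{-2\sqrt n}/M'$. By the central limit theorem, $m$ is bounded away from zero. By Lemma 2.2(iv), $M'p_{M'+1}\to0$. So Lemma 4.1 applies at size $M'$.

By subadditivity, every mapping of size $M$ has overlap at most $\min\{b,\Psi(b/M)\}$ with $U_M$. Put $v=b/M'$. If $v\le\ell$, the greedy mapping has overlap $b$. If $v\ge\ell+\delta$, its overlap is at least $\Psi(v)\ge\Psi(b/M)$.

In the remaining range, $m/(2M')\le v\le2/M'$ for large $n$. Lemma 2.2(ii) then gives a constant $c>0$ such that
$$\Psi(v)-\Psi(b/M)\ge e^{-\sqrt n}\,v\,\#\{x:P(x)\ge2/M'\}\ge c\,e^{-\sqrt n}/\omega_n>M'\delta.$$
The theorem follows from (12) and Lemma 2.1. ∎

## V. Third-Order Optimum Achievable Rate

We now fix one function $f$ with
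$$c_f=\lim_{u\to\infty}f(u)/u<\infty.$$
This is condition C2') of [7]. Nothing is assumed about the growth of $f$ at $0$. By [7, Lemma 5.1], the function $f_0(t)=f(t)+c_f(1-t)$ is nonincreasing, is $o(t)$ at infinity, and defines the same divergence.

Throughout this section, $0<D<f_0(0)$ and $a=f_0^{-1}(D)\in(0,1)$.

**Definition 5.1.** Let $M_r^{(f)}(D|X)$ be the least $M$ such that $D_f(X\|\phi(U_M))\le D$ for some $\phi$. Let $M_\iota^{(f)}(D|X)$ be the largest $M$ such that $D_f(\varphi(X)\|U_M)\le D$ for some $\varphi$.

Put
$$h(t)=\frac{f_0(a)-f_0(at)}{a\,|f_0'(a-)|}.$$
The function $h$ is concave, nondecreasing and $o(t)$ at infinity. It satisfies $h(1)=0$, $h'(1-)=1$, and $h'(1+)=1/\lambda_1$ for some $\lambda_1\in[1,\infty)$. Moreover,
$$D_f(P\|Q)\le D\iff\sum_{x:Q(x)>0}Q(x)\,h\!\left(\frac{P(x)}{aQ(x)}\right)\ge0.\tag{13}$$

### A. Source resolvability

For $\lambda>0$, define
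$$w_\lambda(t)=\sup_{k=0,1,2,\dots}\frac kt\bigl(1+\lambda h(t/k)\bigr),$$
where the term for $k=0$ is zero. The choice $k=\lfloor t\rfloor$ shows that $w_\lambda(t)\ge\lfloor t\rfloor/t$. For $\lambda\in[1,\lambda_1]$ we have $\lambda h(s)\le s-1$, so $w_\lambda\le1$.

The standard Lagrangian argument for separable concave allocation gives an exact criterion.

**Lemma 5.1.** Some $M$-type $Q$ satisfies $D_f(P\|Q)\le D$ if and only if $\mathbb E\,w_\lambda(MP(X)/a)\ge a$ for all $\lambda>0$.

*Proof.* Put $t_x=MP(x)/a$. Let $\Gamma(j)$ be the maximum of $\sum_xk_xh(t_x/k_x)$ over nonnegative integers $k_x$ with sum $j$. By (13), the first condition is $\Gamma(M)\ge0$.

Each summand is a concave sequence in $k_x$ that vanishes at $0$. Hence $\Gamma(j)$ is the sum of the $j$ largest increments of these sequences. In particular, $\Gamma$ is concave and $\Gamma(0)=0$. Also,
$$\frac Ma\,\mathbb E\,w_\lambda(MP(X)/a)=\sup_j\{j+\lambda\Gamma(j)\}.$$
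If $\Gamma(M)\ge0$, this is at least $M$ for every $\lambda$.

If $\Gamma(M)<0$, concavity gives $\Gamma(M-1)>\Gamma(M)$. For $1/\lambda=\Gamma(M-1)-\Gamma(M)$, the supremum is attained at $j=M$ and is less than $M$. ∎

We call $(f,D)$ *flat* if $f$ is affine on $(0,a]$ and differentiable at $a$. Otherwise we call it *curved*, which is equivalent to $\lambda_1h(0)<-1$.

In the curved case, put
$$c_r=\inf_{1\le\lambda\le\lambda_1}I(w_\lambda).$$
For $\lambda$ in this interval with $\lambda h(0)<-1$, the function $w_\lambda$ vanishes near $0$ and is locally a maximum of finitely many continuous functions. It therefore satisfies the hypotheses of Lemma 2.2(i). If instead $\lambda h(0)=-1$, then $w_\lambda\equiv1$ and $I(w_\lambda)=\infty$. Thus $\gamma_E-1\le c_r<\infty$.

In the flat case, put $g(t)=t-1-h(t)$. This function is convex and vanishes on $[0,1]$, and $g(t)/t$ is nondecreasing with limit $1$. Define
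$$\chi(\rho)=(1-\rho)\,g\!\left(\frac1{1-\rho}\right),\qquad J_n=\min_{0<\rho\le1}\Bigl\{\log\frac1\rho+a\omega_n\chi(\rho)\Bigr\},$$
with $\chi(1)=1$. The function $\chi$ is continuous and convex, and $\chi(\rho)=o(\rho)$ as $\rho\downarrow0$.

**Theorem 5.1.** For a memoryless source, $c_f<\infty$ and $0<D<f_0(0)$,
$$\log M_r^{(f)}(D|X^n)=H_0(1-a|X^n)+\varepsilon_n+\begin{cases}\log(a\omega_n)-c_r,&(f,D)\text{ curved},\\ J_n,&(f,D)\text{ flat}.\end{cases}$$
In the flat case, $J_n\ge0$ and $J_n-\frac12\log n\to-\infty$.

*Proof.* For a size $M$, write
$$t_x=MP(x)/a,\qquad T=MP(X^n)/a,\qquad y=\log(M/a)-\tau_n.$$
By [7, Theorem 3.2], we have $\log M_r^{(f)}\ge H_0(1-a|X^n)$. Together with the direct parts below, this shows that $y=O(\log n)$ at $M=M_r^{(f)}$. We may thus use Lemma 2.2 in the converse parts.

*Curved case.* By (3), the assertion is that $y=-c_r+\varepsilon_n$ at the least size.

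(Direct Part:) Take $M=\lceil ae^{\tau_n-c_r+\zeta}\rceil$. For a lattice source, the bound $w_\lambda(t)\ge\lfloor t\rfloor/t$ and Lemma 2.2(i) verify the criterion of Lemma 5.1.

For a non-lattice source, suppose that $\mathbb E\,w_{\xi_n}(T)<a$ for some $\xi_n>0$ along a subsequence. We may assume that $\xi_n\to\lambda\in[0,\infty]$.

Suppose first that $\lambda\notin[1,\lambda_1]$. Then there are $\beta>1$ and an interval on which $(1+\xi_nh(s))/s\ge\beta$ for large $n$. The interval lies just below $1$ if $\lambda<1$, and just above $1$ if $\lambda>\lambda_1$. For every large $t$, some ratio $t/k$ lies in this interval. Hence $\liminf\mathbb E\,w_{\xi_n}(T)\ge\beta a$, which is a contradiction.

Suppose next that $\lambda\in[1,\lambda_1]$. On $[1/L,L]$, let $v_L(t)$ be the maximum of $\lfloor t\rfloor/t$ and the terms with $k\le L$ in the definition of $w_\lambda(t)$. Elsewhere let $v_L(t)=\lfloor t\rfloor/t$. For fixed $L$,
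$$w_{\xi_n}\ge v_L-o(1)\,\mathbf 1_{[1/L,L]}.$$
By monotone convergence, $I(v_L)\uparrow I(w_\lambda)\ge c_r$. Choose $L$ with $I(v_L)>c_r-\zeta$. Lemma 2.2(i) gives
$$\liminf\omega_n\bigl(\mathbb E\,w_{\xi_n}(T)-a\bigr)\ge\zeta-c_r+I(v_L)>0,$$
which is again a contradiction.

(Converse Part:) Lemmas 5.1 and 2.2(i) give $y+I(w_\lambda)+\varepsilon_n\ge0$ for each $\lambda\in[1,\lambda_1]$ with $I(w_\lambda)<\infty$. Hence $y\ge-c_r+\varepsilon_n$.

*Flat case.* Put $\Omega=a\omega_n$. Trying $\rho=L/\Omega$ with $L$ arbitrarily large shows that $J_n-\log\Omega\to-\infty$.

Let $\rho$ now denote the minimizer in $J_n$, which is less than $1$ for large $n$. Then $\mu=1/(\Omega\rho)$ is a subgradient of $\chi$ at $\rho$. Since $\chi(0)=0$, we obtain
$$0\le\Omega\chi(\rho)\le1,\qquad J_n-\log\Omega=\log\mu+\Omega\chi(\rho),\qquad\mu\to0.\tag{14}$$
The assertion is that $y=J_n-\log\Omega+\varepsilon_n$ at the least size.

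(Direct Part:) Take $M=\lceil e^{\tau_n+J_n+2\zeta}/\omega_n\rceil$ and $K=\lfloor e^{-\zeta}\rho M\rfloor$. By Lemma 2.2(iii),
$$A_K=a+a\chi(\rho)+(\zeta+\varepsilon_n)/\omega_n.$$
Hence $A_K(1-\chi(\rho))>a$ for large $n$. Since $\Omega\rho\to\infty$, we also have
$$\sum_{i\le K}\lceil(1-\rho)t_{x_i}\rceil\le M\bigl(1-\rho+O(1/\Omega)+e^{-\zeta}\rho\bigr)\le M.$$
We can therefore choose integers $k_x\ge(1-\rho)t_x$ on the first $K$ points, with sum $M$. As $g(s)/s$ is nondecreasing,
$$\sum_xk_xh(t_x/k_x)\ge\sum_{i\le K}t_{x_i}(1-\chi(\rho))-M>0.$$
By (13), the $M$-type $k_x/M$ has divergence at most $D$.

(Converse Part:) Put $\theta=\mu(1-\rho)+\chi(\rho)\in[0,\mu]$. The subgradient inequality gives $\mu+g(s)\ge\theta s$ for $s\ge1$. The same inequality is trivial for $s\le1$.

If the $M$-type $k_x/M$ satisfies (13), then
$$(1-\mu)M\le\sum_{x:k_x\ge1}\bigl[t_x-k_x\bigl(\mu+g(t_x/k_x)\bigr)\bigr].$$
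Each summand is at most $(t_x-\mu)^+$ and at most $(1-\theta)t_x$. Use the first bound when $t_x<1$ and the second otherwise. Both bounds are nonnegative, so the sum may be extended to all $x$. Dividing by $M/a$ gives
$$(1-\mu)a\le\mathbb E(1-\mu/T)^+-\theta\Pr\{T\ge1\}+\mu\,\mathbb E[T^{-1};T\ge1].$$
Multiply by $\omega_n$ and apply Lemma 2.2. Since $\Omega(\mu-\theta)=1-\Omega\chi(\rho)$, the result is
$$(1-\theta)y\ge\log\mu+\Omega\chi(\rho)+\varepsilon_n.$$
Finally, $\theta\log\mu\to0$, so (14) yields $y\ge J_n-\log\Omega+\varepsilon_n$. ∎

### B. Intrinsic randomness

Put $G(t)=t$ for $t\le1$ and $G(t)=1+h(t)$ for $t\ge1$. Then $G$ is concave, $G(0)=0$ and $G\ge1+h$. The ratio $G(t)/t$ is nonincreasing and tends to $0$.

We can therefore define a positive random variable $Z$, independent of the source, by $\Pr\{Z>u\}=e^{-u}G(e^u)$. Put
$$c_{\iota,n}=\omega_n\,\mathbb E\bigl[\Phi(z+Z/\sqrt{nV})-\Phi(z)\bigr].$$
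Bounded convergence gives $c_{\iota,n}=o(\sqrt n)$. Dominated convergence, or Fatou's lemma when the limit is infinite, gives
$$c_{\iota,n}\to\mathbb EZ=1+\int_1^\infty\frac{h(t)}{t^2}\,dt\in[1,\infty].\tag{15}$$

**Theorem 5.2.** For a memoryless source, $c_f<\infty$ and $0<D<f_0(0)$,
$$\log M_\iota^{(f)}(D|X^n)=H_\infty(1-a|X^n)+\log a-1+(1+o(1))\,c_{\iota,n}+\varepsilon_n.$$
Here $H_\infty(1-a|X^n)=\tau_n(1-a)+1+\varepsilon_n$. In particular, the third-order term is bounded if and only if the integral in (15) is finite.

*Proof.* For $N>0$, put
$$R_1=\frac1N\sum_xG(NP(x))=\Pr\{S_n+Z>\log N\},\qquad R_0=\Psi(1/N).$$
Let $\log N=\tau_n(1-a)+y$ with $y=o(\sqrt n)$. Then $z_n:=(nH-\log N)/\sqrt{nV}\to z$.

Apply (1) conditionally on $Z$, using bounded convergence for its second term. This gives
$$R_1=\mathbb E\,\Phi(z_n+Z/\sqrt{nV})+\frac{\kappa_3(z^2-1)/(6V)+\varepsilon_n}{\omega_n}.$$
The ratio of $\Phi(z_n+v)-\Phi(z_n)$ to $\Phi(z+v)-\Phi(z)$ tends to $1$ uniformly in $v>0$. Hence
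$$\omega_n(R_1-a)=(1+o(1))\,c_{\iota,n}-(1+o(1))\,y+\varepsilon_n.\tag{16}$$
The quantity $R_0$ corresponds to $G(t)=\min\{t,1\}$, for which $Z$ is exponential with mean $1$. Therefore
$$\omega_n(R_0-a)=1-(1+o(1))\,y+\varepsilon_n.\tag{17}$$
This proves the formula for $H_\infty$. The lower constraint on $v$ in its definition is inactive for large $n$, because the source is not uniform.

(Direct Part:) Fix $\nu\in(0,1)$. Choose $M$ so that $N=M/a$ has $y=(1-\nu)c_{\iota,n}-\zeta+o(1)$, and use the greedy mapping.

With $\delta=1/(nM)$, we have $m\to a$ and $Mp_{M+1}\to0$, so Lemma 4.1 applies. It gives $N\ell\ge1-o(1)$. By (13), we must show that $\sum_ih(Nu_i)\ge0$. This is clear if $N\ell\ge1$, so assume $N\ell<1$.

There are $\xi_n\ge0$ with $\xi_n\to0$ such that $h(t)\ge-(1+\xi_n)(1-t)$ on $[N\ell,1]$. By (12),
$$\sum_i(1-Nu_i)^+\le N(a-R_0+1/n).$$
The points with $P(x)>1/N>\ell$ lie in different bins. So the bins with $Nu_i>1$ contribute at least
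$$\sum_{x:NP(x)>1}h(NP(x))=N(R_1-R_0).$$
Combining these bounds gives
$$\frac1N\sum_ih(Nu_i)\ge R_1-a-\xi_n(a-R_0)-O(1/n).$$
By (16) and (17), the right side is $((\nu+o(1))c_{\iota,n}+\zeta+\varepsilon_n)/\omega_n$. This is positive for large $n$.

(Converse Part:) Suppose that a mapping with bin probabilities $u_i$ has divergence at most $D$, and put $N=M/a$. By (13) and the subadditivity of $G$,
$$M\le\sum_i\bigl(1+h(Nu_i)\bigr)\le\sum_iG(Nu_i)\le NR_1.$$
(A closely related one-shot converse is [17, Lemma 5].) Thus $R_1\ge a$. But $R_1$ is nonincreasing in $N$, and (16) gives $R_1<a$ at $y=(1+\nu)c_{\iota,n}+\zeta$ for large $n$. Letting $\nu\downarrow0$ completes the proof. ∎

## VI. Particularization to Several Distance Measures

The source is memoryless throughout this section.

### A. Half variational distance and $E_\gamma$-divergence

Let $f(t)=(\gamma-t)^++1-\gamma$ with $\gamma\ge1$. The value $\gamma=1$ gives the half variational distance.

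**Corollary 6.1.** For $0<D<1$,
$$\log M_r^{(f)}(D|X^n)=H_0(D|X^n)+\log\frac{\gamma}{\gamma-1+D}+\varepsilon_n,$$
$$\log M_\iota^{(f)}(D|X^n)=H_\infty(D|X^n)+\log\gamma+\varepsilon_n.$$

*Proof.* Here $a=1-D$ and $h(t)=\min\{t,\gamma/a\}-1$. The pair is flat, and $\chi(\rho)=(1-(1-\rho)\gamma/a)^+$. For large $n$, the minimizer in $J_n$ is $\rho=1-a/\gamma$. The integral in (15) equals $\log(\gamma/a)$. ∎

The first- and second-order rates in [7] do not depend on $\gamma$. For non-lattice sources, the corollary shows that $\gamma$ first appears in the constant term.

### B. Hellinger distance, $\alpha$-divergence and reverse Kullback–Leibler divergence

For the $\alpha$-divergence with $0<\alpha<1$, we have $h(t)=(t^\alpha-1)/\alpha$. The Hellinger distance corresponds to $\alpha=\frac12$. The reverse Kullback–Leibler divergence corresponds to $\alpha=0$, with $h(t)=\log t$.

**Corollary 6.2.** For these measures and $0<D<f_0(0)$,
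$$\log M_r^{(f)}(D|X^n)=\tau_n(a)+\log a-I(w_1)+\varepsilon_n,$$
$$\log M_\iota^{(f)}(D|X^n)=H_\infty(1-a|X^n)+\log a+\frac1{1-\alpha}+\varepsilon_n.$$
The finite constant $I(w_1)$ depends only on $\alpha$.

*Proof.* The pair is curved with $\lambda_1=1$, and the integral in (15) equals $1/(1-\alpha)$. ∎

### C. Other third-order terms

Fix $a\in(0,1)$. Every $h$ with the properties listed before (13) arises from $f(t)=h(1/a)-h(t/a)$ and $D=h(1/a)$. This gives two further families of examples.

- Let $h(t)=t-1$ on $[0,1]$, and let $g(t)=(t-1)^\beta$ just to the right of $1$, where $\beta>1$. Then $\chi(\rho)\asymp\rho^\beta$, so $J_n=\frac1{2\beta}\log n+O(1)$. Together with (3) and the corollaries above, every coefficient of $\log n$ in $[-\frac12,0]$ occurs in resolvability.

- Let $h(t)\sim t/(\log t)^\beta$ at infinity, where $0<\beta<1$. Then $\Pr\{Z>u\}\sim u^{-\beta}$, and
$$c_{\iota,n}=\int_0^\infty\Pr\{Z>u\}\,\frac{\Phi'(z+u/\sqrt{nV})}{\Phi'(z)}\,du\asymp n^{(1-\beta)/2}.$$

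## VII. Discussion

The number $\log W_M$ is the Rényi entropy of order $-\infty$ of the source conditioned on its $M$ most probable points. The Rényi entropy of order $0$ of the same conditional distribution is $\log M$, which is a smooth max entropy. Formula (7) thus says that serving all $f$-divergences changes the relevant order from $0$ to $-\infty$. Negative orders also occur, for a different criterion, in [16].

The cost comes from a conflict between two kinds of measures. The variational distance rewards a support of size proportional to $M$, even though most of its points then receive far too much probability. The Hellinger distance penalizes that excess. To keep the large support and remove the excess, a mapping needs a much finer unit of probability. In intrinsic randomness, the small probabilities of a memoryless source level the bins, and this helps every convex $f$ at once.

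For general sources, the cost can be of first order. Spread probability $\frac12$ uniformly over $\lceil e^{nR_1}\rceil$ points, and the rest uniformly over $\lceil e^{nR_2}\rceil$ other points. If $0<R_1<R<R_2$ and $M=\lceil e^{nR}\rceil$, then (7) gives $M^{\rm all}\asymp e^{nR_2}$. This is consistent with [7], where a vanishing excess in the divergence is allowed. Definition 3.1 allows none.

## VIII. Concluding Remarks

We have determined, within absolute constant factors, the size at which one mapping matches all mappings of size $M$ under every $f$-divergence in source resolvability. For memoryless sources in the regime (8), the cost is $\frac12\log n+O(1)$ nats, whereas a vanishing cost suffices in intrinsic randomness. The expansions for a fixed $f$ show that, beyond the second order, $f_0^{-1}(D)$ no longer determines the optimum size and the two problems behave differently.

Several questions remain open. The constant $21$ in (7) has not been optimized, and (7) does not cover sizes $M$ larger than the support. For lattice sources, we have not identified the bounded terms in Theorems 3.3, 5.1 and 5.2. Finally, we have no counterpart of (7) for the intrinsic randomness of an arbitrary source.
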